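# The Price of Decomposition for Large Margin Multi-Category Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A problem with $Q$ categories can be given to a multi-class SVM (M-SVM), or split into dichotomies that are learned separately. We ask whether the first option keeps an advantage when the second may use any code and any kernel. We study noise-free data, linearly separable with margin $\gamma$, for which a M-SVM needs $O(Q/\gamma^2)$ examples.

We prove three lower bounds. First, for every $\eta>0$ there is a margin, independent of $Q$, at which every decomposition into kernel machines of a given polynomial norm needs $Q^{2-\eta}$ examples to reach a nontrivial hinge risk. The code, the kernels and the training algorithms are arbitrary. Second, the worst-case probability of error of one-against-one SVMs trained on $m$ examples has the exact order $Q^2/(\gamma^2m)$. Third, the one-against-all method and all tree decompositions have cost $Q^{\Omega(1/(\sqrt\gamma\ln(1/\gamma)))}$, for arbitrary statistical query learners and an arbitrary decoder. For one-against-all, this exponent is optimal up to the logarithm.

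**Keywords:** multi-class discriminant analysis, large margin classifiers, decomposition schemes, multi-class SVMs, sample complexity, statistical queries

## 1. Introduction

Two kinds of large margin methods compete in multi-category classification. M-SVMs (Weston and Watkins, 1998; Crammer and Singer, 2001; Lee et al., 2004) fit all the categories at once. Decomposition schemes (Dietterich and Bakiri, 1995; Allwein et al., 2000) train one binary machine per dichotomy in a list and combine the outputs.

The VC theory of Guermeur (2007) connects the two, since its $\gamma$-$\Psi$-dimensions measure a multi-class model through a family $\Psi$ of dichotomies. With the one-against-one family, it bounds the capacity of a M-SVM by $\binom Q2/\gamma^2$. Section 7.4 of that paper attributes the quadratic factor to treating the pairs as unrelated, in line with its thesis that multi-class learning needs its own methods. Rifkin and Klautau (2004) take the opposite position: with well-tuned kernel machines, one-against-all is as accurate as any other method.

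Sample sizes linear in $Q$ are now known to suffice for M-SVMs (see for instance Lei et al., 2015). Deciding between the two positions requires lower bounds that survive a change of code and of kernel. We prove such bounds, all on problems that a linear M-SVM separates with margin $\gamma$.

| Method | Criterion | Result |
|---|---|---|
| Hard margin M-SVM | hinge risk and error | at most $Q/(\gamma^2m)$ (Proposition 5) |
| Any code, any kernel machines of polynomial norm | hinge risk | trivial while $m\le Q^{2-\eta}$ (Corollary 12) |
| One-against-one SVMs | error | $\Theta(Q^2/(\gamma^2m))$ (Theorem 13) |
| One-against-all or trees, statistical queries, any decoder | error | cost $Q^{\Omega(1/(\sqrt\gamma\ln(1/\gamma)))}$ (Theorem 17) |

The quadratic factor in Guermeur's bound is thus the real price of decomposition. One-against-one pays exactly that price, and no code improves the exponent for the hinge risk.

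The closest earlier work is Daniely et al. (2012), who compare the hypothesis classes of these methods for halfspaces in $\mathbb R^d$. They show that the one-against-one class has Natarajan dimension $\tilde\Theta(dQ^2)$. This concerns a larger set of problems than those a M-SVM can solve. They also show that one-against-all and trees need an embedding of dimension $\tilde\Omega(dQ)$ to emulate a M-SVM, which leaves open whether a good kernel closes the gap at polynomial cost. Beygelzimer et al. (2009) analyze reductions through the regret of the binary learners, without asking how many examples those learners need. Papageorgiou et al. (2026) study how many hyperplanes are needed to separate the categories.

Two of our tools are borrowed. Encoding a real parameter by biased bits with hidden signs appears in the lower bounds of Dagan and Feldman (2020) for non-interactive learning. Hiding a parity in an intersection of quadratic inequalities goes back to Klivans and Sherstov (2007); see also Tiegel (2024). In those hardness results, the margin vanishes as the instance grows. Here it stays fixed.

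Section 2 sets up the framework. Section 3 introduces ladders, the problems behind all three lower bounds. Sections 4, 5 and 6 treat arbitrary codes, one-against-one and one-against-all respectively. Section 7 lists what remains open.

## 2. Decomposition Schemes for Large Margin Problems

### 2.1 The Learning Problem

Let $\mathcal X$ be the unit ball of $\ell_2$ and $\mathcal Y=[\![1,Q]\!]$. The training sample consists of $m$ independent copies of a pair $(X,Y)$ with law $P$. The letters $c$ and $C$ denote positive absolute constants.

**Definition 1 (Separable problem)** *$P$ is $\gamma$-separable if there are vectors $w_1,\dots,w_Q$ of norm at most $1$ such that, almost surely,*
$$\tfrac12\langle w_Y-w_l,X\rangle\ge\gamma\quad\text{for all }l\ne Y.$$

This is the setting of Hypotheses 43 in Guermeur (2007), with unit radii, no biases and zero margin risk. Imposing $\sum_kw_k=0$ would cost a factor $2$ in $\gamma$.

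**Definition 2 (Decomposition scheme)** *A code is a finite family $\Psi$ of maps $\psi:\mathcal Y\to\{-1,1,*\}$ such that, for all $k\neq l$, the set*
$$\Psi_{kl}=\{\psi\in\Psi:\{\psi(k),\psi(l)\}=\{-1,1\}\}$$
*is nonempty. A decomposition scheme is a code with one learner for each $\psi$. This learner receives the pairs $(X_i,\psi(Y_i))$ with $\psi(Y_i)\ne*$ and returns $h_\psi:\mathcal X\to\mathbb R$. The learners may share a random seed.*

**Definition 3 (Kernel machine)** *A learner is a kernel machine of radius $\Lambda$ if there is a fixed map $\Phi$ from $\mathcal X$ into the unit ball of a Hilbert space such that its output always has the form $\langle\omega,\Phi(\cdot)\rangle+b$ with $\|\omega\|\le\Lambda$.*

The way $\omega$ and $b$ are computed is unrestricted, and $\Phi$ may depend on $\psi$. Tuning over $M$ kernels is covered by taking their direct sum, which multiplies the radius by $\sqrt M$.

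### 2.2 Hinge Risk and Reference Upper Bounds

**Definition 4 (Hinge risk of a scheme)** *With $\rho=\min_{k\ne l}|\Psi_{kl}|$, let*
$$R_\Psi=\frac1\rho\,\mathbb E_{(X,Y)}\Big[\max_{l\ne Y}\sum_{\psi\in\Psi_{Yl}}\big(1-\psi(Y)h_\psi(X)\big)_+\Big].$$

This quantity bounds the error of the decoder that outputs $k$ when $\sum_{\psi\in\Psi_{kl}}\psi(k)h_\psi(x)>0$ for all $l\ne k$. It is at most the sum of the binary hinge risks divided by $\rho$, the kind of guarantee used by Allwein et al. (2000). For the one-against-one code and $h_\psi=\frac12\langle w_k-w_l,\cdot\rangle$, it is the Crammer–Singer risk up to a rescaling of the $w_k$. Both kinds of methods are therefore measured on one scale.

**Proposition 5** *Let $P$ be $\gamma$-separable. The hard margin linear M-SVM without biases has expected hinge risk at most $Q/(\gamma^2(m+1))$. One-against-one with hard margin linear SVMs without bias has expected hinge risk at most $\binom Q2/(\gamma^2(m+1))$.*

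**Proof** Apply Lemma 20. For the M-SVM, the constraint vectors of $(x,y)$ are $\frac12(e_y-e_l)\otimes x$ for $l\neq y$, and $(w_k/\gamma)_k$ is feasible. For the pair $\{k,l\}$, the constraint vector is $\psi(y)x$ if $y\in\{k,l\}$, and $\pm(w_k-w_l)/(2\gamma)$ is feasible. Sum over the pairs. ■

## 3. Ladders

In a ladder, a description designates two candidate categories, and a hidden ranking decides between them.

**Definition 6 (Ladder problem)** *Let $B\ge2$. Some categories receive a level $\sigma_k\in[\![1,2B]\!]$, and the others are idle. Categories of odd level belong to family $F_1$, and those of even level to family $F_2$. An edge is a pair of categories with consecutive levels. An example is generated by drawing an edge and then a description. Its label $Y$ is the upper end of the edge. The lower end $Y'$ is its runner-up.*

### 3.1 The Margin of a Ladder

Let $\xi=(\xi^1,\xi^2)$ be a pair of matrices in $[-1,1]^{r\times t}$, with rows $\xi^f_a$. Its description is
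$$x(\xi)=\frac1{\sqrt{6r}}\bigoplus_{f=1}^2\bigoplus_{a=1}^r\Big(1,\ \frac{\xi^f_a}{\sqrt t},\ \frac{\xi^f_a\otimes\xi^f_a}{t}\Big)\in\mathcal X.\tag{1}$$
Give each family a *key* $v^f\in[-1,1]^{r\times t}$, and each non-idle category a *center* $u_k\in[-1,1]^r$. For $k\in F_f$, set
$$d_k(\xi)=\frac1r\sum_{a=1}^r\Big(\frac{\langle v^f_a,\xi^f_a\rangle}t-u_{k,a}\Big)^2.$$

**Lemma 7** *Let $\delta\in(0,1]$ and $\beta=\delta/(8B)$. Suppose that in every example, $d_k\le\beta$ for both ends $k$ of the edge, and $d_k\ge\delta$ for every other non-idle $k$. Then the problem is $\delta/(128B)$-separable.*

**Proof** For $|b|\le1$, the function $b-d_k$ is linear in $x(\xi)$. Its weight vector has $r$ nonzero blocks, equal to
$$\sqrt{6/r}\,\big(b-u_{k,a}^2,\ 2u_{k,a}v^f_a/\sqrt t,\ -v^f_a\otimes v^f_a/t\big),$$
so its norm is at most $\sqrt{54}<8$.

Give each non-idle $k$ the score $2\beta\sigma_k-d_k$, and idle categories the score $0$. The label scores at least $2\beta\sigma_Y-\beta\ge3\beta$. The runner-up scores at most $2\beta\sigma_Y-2\beta$. All the others score at most $\max(0,4B\beta-\delta)=0$. After division by $8$, the margin is at least $\beta/16$. ■

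### 3.2 What a Few Categories Reveal

**Definition 8 (Random ladder)** *Each family consists of $n$ groups of $B$ categories. Independently for each group, $\sigma$ is a uniformly random bijection from the group onto the $B$ levels of its family. The $N=(2B-1)n^2$ edges all have the same probability $\mu$.*

We allow $N\mu<1$, provided the remaining mass is distributed independently of $\sigma$. The description is generated from the unordered edge by a mechanism independent of $\sigma$.

**Lemma 9** *In a random ladder, let $S$ be a fixed set of $s$ categories. Let $h:\mathcal X\to[-1,1]$ be computed from the training examples labelled in $S$. Take $k\in S\cap F_1$ and $l\in S\cap F_2$. Let $A$ be the event that a fresh example has edge $\{k,l\}$ and $\min(\sigma_k,\sigma_l)\ge2$. Then*
$$\big|\mathbb E[(\sigma_k-\sigma_l)h(X)\mid A]\big|\le2ms^2\mu.$$

**Proof** Call a group *touched* if it meets $S$. At most $s^2$ edges have their upper end in $S$ and their lower end in a touched group. Let $\tilde h$ be the output after the training examples on those edges are deleted. Given $\sigma$ and the fresh example, $h\ne\tilde h$ has probability at most $ms^2\mu$.

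Given $A$, the pair $(\sigma_k,\sigma_l)$ is uniform over $2B-2$ values, half of which have $\sigma_k>\sigma_l$. It thus suffices to show that the law of $(\tilde h,X)$ is the same for all these values. Since edges are equiprobable, conditioning on $A$ and on $(\sigma_k,\sigma_l)$ leaves $\sigma$ uniform subject to these two levels.

Let $\Pi$ be the unordered partition of $\{j\in S:\sigma_j\ge2\}$ by level. Given the levels in the touched groups, the retained edges arise as follows. Each untouched group assigns one of its members to each block of $\Pi$ in the opposite family, by a uniformly random injection. That member is the lower end of an edge with every category of the block. Hence the law of $(\tilde h,X)$ depends on the touched levels only through $\Pi$.

Finally, $\Pi$ is unchanged when the levels $2,\dots,2B$ are permuted while preserving parity. Such a permutation can send any admissible value of $(\sigma_k,\sigma_l)$ to any other. So the law of $\Pi$ does not depend on this value. ■

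## 4. A Lower Bound for Every Code and Every Kernel

Lemma 9 shows that a dichotomy with few categories lacks the data to order the levels. We now choose the descriptions so that a dichotomy with many categories cannot be represented.

### 4.1 Construction

Fix $\eta\in(0,1)$ and $K\ge1$. Choose an integer $B$ and a real $\lambda\ge1$ such that
$$\frac2{2B-1}\le\frac\eta2,\qquad\frac1\lambda\ln\big(e+2e(K+2)\lambda\big)\le\frac\eta5.$$
Set $\theta=e^{-\lambda}/5$, $\delta=\theta^2/4$, $\beta=\delta/(8B)$ and $\gamma=\delta/(128B)$. None of these numbers depends on $Q$. For large $Q$, set
$$n=\Big\lfloor\frac Q{2B}\Big\rfloor,\quad r=\Big\lceil\frac{\ln Q}\lambda\Big\rceil,\quad D=\lceil(K+1)\log_2Q\rceil,\quad t=\Big\lceil\frac{2^{D+1}}\beta\Big\rceil.$$
Since $D/r\le2(K+2)\lambda$, the space $\mathcal P$ of polynomials of degree at most $D$ in $r$ variables has dimension
$$H=\binom{D+r}r\le\big(e+eD/r\big)^r\le e^{r\lambda\eta/5}\le Q^{\eta/4}.\tag{2}$$

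A ball of radius $\theta\sqrt r$ in $\mathbb R^r$ has volume at most $(5\theta)^r\le1/Q$. So $[-\frac12,\frac12]^r$ contains $Q$ points at mutual distance at least $\theta\sqrt r$. Use them as the centers of a random ladder with $\mu=1/N$. Then rename the $Q$ categories by an independent, uniformly random permutation. Note that $N\ge Q^2/(16B)$.

Draw the keys $v=(v^1,v^2)$ with independent uniform entries in $\{-1,1\}$. Given the edge $(k,l)\in F_1\times F_2$, draw the entries of $\xi$ independently in $\{-1,1\}$, with
$$\mathbb E\,\xi^1_{a,i}=u_{k,a}v^1_{a,i},\qquad\mathbb E\,\xi^2_{a,i}=u_{l,a}v^2_{a,i},$$
and condition on $\max(d_k,d_l)\le\beta$. Before conditioning, $d_k$ and $d_l$ have mean at most $1/t$, so the excluded event has probability at most $2^{-D}$.

By the triangle inequality, every other non-idle $j$ has $d_j\ge(\theta-\sqrt\beta)^2\ge\delta$. By Lemma 7, the problem is always $\gamma$-separable.

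**Lemma 10** *Let $\Phi$ map $\mathcal X$ into the unit ball of a Hilbert space. There are Hilbert-valued polynomials $\Gamma_v$ of degree at most $D$ in $2r$ variables such that, for any centers $u_k,u_l$,*
$$\mathbb E_v\big\|\mathbb E[\Phi(X)\mid v,\text{ edge }(k,l)]-\Gamma_v(u_k,u_l)\big\|\le3\cdot2^{-D}.$$

**Proof** The conditioning moves the mean by at most $2\cdot2^{-D}$, so consider the product law. Write the Walsh expansion $\Phi(x(\xi))=\sum_T\hat\Phi(T)\xi^T$, with $\sum_T\|\hat\Phi(T)\|^2\le1$. The mean equals $\sum_T\hat\Phi(T)v^Tu^T$, where $u^T$ is a monomial of degree $|T|$ in $(u_k,u_l)$.

Let $\Gamma_v$ collect the terms with $|T|\le D$. The characters $v^T$ are orthonormal and $|u^T|\le2^{-|T|}$. The remainder therefore has mean squared norm at most $4^{-D}$. ■

### 4.2 Main Result

The theorem below considers a binary machine on the examples for which it must separate the label from the runner-up. There, it does essentially no better than the zero function.

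**Theorem 11** *Let $\eta\in(0,1)$ and $K\ge1$. For all large enough $Q$, the random $\gamma$-separable problem above has the following property. Let $\psi:\mathcal Y\to\{-1,1,*\}$ take both values $\pm1$, and let $m\le Q^{2-\eta}$. Let $h$ be the output for $\psi$ of any kernel machine of radius at most $Q^K$. Then*
$$\mathbb E\big[(1-\psi(Y)h(X))_+\ \big|\ \{\psi(Y),\psi(Y')\}=\{-1,1\}\big]\ge1-\eta,$$
*where the expectation covers the problem, the training and a fresh example.*

**Proof** Call $E$ the conditioning event. Because of the random renaming, $E$ is independent of the keys and of the centers and levels of the fresh edge. Let $\operatorname{cl}$ denote clipping to $[-1,1]$, so that $(1-a)_+\ge1-\operatorname{cl}(a)$. Let $s$ be the number of categories with $\psi\ne*$.

*Case 1: $s\le Q^{\eta/3}$.* Condition on the renaming and on the fresh edge $(k,l)$. On $E$, we have $\psi(Y)=\psi(k)(\sigma_k-\sigma_l)$. The edge meets level $1$ with probability $1/(2B-1)$. Otherwise Lemma 9 applies to $\operatorname{cl}\circ h$. The expectation is therefore at least
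$$1-\frac1{2B-1}-\frac{2ms^2}N\ \ge\ 1-\frac\eta4-32B\,Q^{-\eta/3}.$$

*Case 2: $s>Q^{\eta/3}$.* By symmetry, assume that at least $s/2$ categories are positive. Write $h=\langle\omega,\Phi\rangle+b$, and for an edge put $\bar h=\langle\omega,\Gamma_v\rangle+b$, evaluated at its two centers. Apply Jensen's inequality to the fresh description, given everything else, and then Lemma 10. The expectation is at least
$$1-\mathbb E[\psi(Y)\operatorname{cl}(\bar h)\mid E]-3Q^K2^{-D}.\tag{3}$$

For a negative category $l$, let $I_l$ be the set of positive categories joined to $l$ by an edge. Then $\mathbb P(E)=\sum_l\mathbb E|I_l|/N$. A given pair of names is an edge with probability $N/\binom Q2\ge1/(8B)$, so
$$\mathbb E|I_l|\ge s/(16B).\tag{4}$$
On the edges at $l$, the function $\bar h$ is a polynomial of $\mathcal P$ in the other center. Hence
$$\mathbb E[\psi(Y)\operatorname{cl}(\bar h)\mathbb 1_E]\le\frac1N\sum_l\mathbb E\sup_{g\in\mathcal P}\sum_{k\in I_l}(\sigma_k-\sigma_l)\operatorname{cl}(g(u_k)).\tag{5}$$

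When $\sigma_l\in\{1,2B\}$, bound the supremum by $|I_l|$. These edges occupy the first or last of the $2B-1$ positions, so they contribute at most $2\,\mathbb P(E)/(2B-1)$.

When $1<\sigma_l<2B$, condition on the renaming and on $\sigma_l$. In each group of the opposite family, condition also on the unordered pair of categories at levels $\sigma_l\pm1$. This determines $I_l$, and the orders within the pairs remain independent fair signs. Separating the first and second members of the pairs splits the inner sum into two Rademacher sums of at most $|I_l|$ terms. By Lemma 21, the expected supremum is at most $2C\sqrt{H|I_l|}$.

By concavity and (4), $\mathbb E\sqrt{H|I_l|}\le\sqrt{16BH/s}\;\mathbb E|I_l|$. Combining this with (2), (3) and (5), the expectation is at least
$$1-\frac\eta2-8C\sqrt B\,Q^{-\eta/24}-\frac3Q.$$

In both cases the bound exceeds $1-\eta$ for large $Q$, uniformly in $\psi$ and in the machine. ■

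**Corollary 12** *For all $\eta\in(0,1)$ and $K\ge1$, there are $\gamma>0$ and $Q_0$ with the following property. Let $Q\ge Q_0$ and $m\le Q^{2-\eta}$. For every decomposition scheme made of kernel machines of radius at most $Q^K$, some $\gamma$-separable problem has $\mathbb E\,R_\Psi\ge1-\eta$.*

**Proof** Take $l=Y'$ in Definition 4 and sum Theorem 11 over $\psi$. On average over the random problem,
$$\mathbb E\,R_\Psi\ge(1-\eta)\,\mathbb E|\Psi_{YY'}|/\rho\ge1-\eta.$$
Some realization of the problem attains at least the average. ■

### 4.3 Discussion

At $m=Q^{2-\eta}$, the M-SVM has hinge risk $O(Q^{-1+\eta})$ on the same problems, while the guarantee of every scheme is still essentially trivial. The number of dichotomies plays no role, so mixing sparse and dense ones does not help. By Proposition 5, the exponent $2$ cannot be increased.

The hinge risk is what SVMs minimize, but a large hinge risk does not by itself imply many errors. The next two sections bound the probability of error itself for the standard codes.

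## 5. The Exact Rate of the One-Against-One Method

Call the decision between two categories a *duel*. Each learner breaks its own ties.

**Theorem 13** *There are absolute constants $c,\gamma_0,Q_0>0$ such that the following holds for $Q\ge Q_0$, $\gamma\le\gamma_0$ and $m\ge Q^2/\gamma^2$.*

1. *For every one-against-one scheme, with arbitrary learners, there is a $\gamma$-separable problem on which the true category loses a duel with probability at least $cQ^2/(\gamma^2m)$.*
2. *For hard margin linear SVMs without bias, there is a $\gamma$-separable problem on which a wrong category wins all its duels with probability at least $cQ^2/(\gamma^2m)$.*

*The probabilities cover the training and a fresh example.*

Appendix B contains the proof. Majority voting and the DAGSVM (Platt et al., 2000) both output a category that wins all its duels whenever there is one. For every such decoder, Theorem 13 and Proposition 5 give the worst-case error
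$$\Theta\Big(\binom Q2\frac1{\gamma^2m}\Big).$$
The bound in Theorem 48 of Guermeur (2007) is thus the exact sample size scale of the method that its proof simulates.

## 6. One-Against-All and Tree Decompositions

### 6.1 Statistical Query Schemes

We now allow any decoder. The learners must then be prevented from passing it the raw sample, since it could otherwise train a M-SVM. We use the statistical query model (Kearns, 1998), with vector-valued queries so that kernel methods fit directly.

**Definition 14 (Statistical query scheme)** *A query of learner $\psi$ is a map $\phi$ from $\mathcal X\times\{-1,1,*\}$ into the unit ball of a Hilbert space. An oracle of tolerance $\tau\le1$ answers with any vector within $\tau$ of $\mathbb E\,\phi(X,\psi(Y))$. Learner $\psi$ makes at most $q_\psi$ queries, chosen from its own previous answers and a shared seed. The decoder maps the seed and all the answers to a classifier. The cost is $q/\tau$, where $q=\sum_\psi q_\psi\ge1$.*

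In this model, $q$ steps of projected subgradient descent minimize a convex $1$-Lipschitz risk over a Hilbert ball of radius $\Lambda$ to within $O(\Lambda/\sqrt q+\Lambda\tau)$ (see Feldman et al., 2017). With queries on the full label, take the Crammer–Singer risk and $\Lambda=\sqrt Q/\gamma$. A M-SVM then reaches error $1/4$ at cost $O(Q^{3/2}/\gamma^3)$.

**Definition 15 (Split number)** *The split number of a code is the largest $s$ for which there are disjoint sets $S_1,S_2$ of $s$ categories such that each $\psi$ is constant on $S_1$ or constant on $S_2$. The constant may be $*$.*

One-against-all has split number $\lfloor Q/2\rfloor$. In a tree code, the categories are the leaves of a binary tree, and each internal node opposes its two subtrees. Some subtree has between $Q/3$ and $2Q/3$ leaves. Nodes outside it are constant on its leaves, and nodes inside it equal $*$ on the other leaves. Every tree code therefore has split number at least $Q/3$.

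### 6.2 Hiding a Key at Constant Margin

Take $B=8$, and let the prime $p$ and the vector $\alpha\in\mathbb Z_p^r$ be given by Lemma 22. The *color* of $j\in\mathbb Z^r$ is $\langle\alpha,j\rangle\bmod p$. For $v,\zeta\in\{0,1\}^{r\times t}$, put
$$J_v(\zeta)=(\langle v_a,\zeta_a\rangle)_{1\le a\le r}\in[\![0,t]\!]^r.$$
Let $U$ be the uniform law on $\{0,1\}^{r\times t}$. Let $\nu_{v,b}$ be the uniform law on the set of $\zeta$ such that $J_v(\zeta)$ has color $b$. If this set is empty, put $\nu_{v,b}=U$. Finally, set $\varepsilon=p\,e^{-c_0rt/2}$, with $c_0$ as in Lemma 22.

**Lemma 16** *Let $v\sim U$ and $b\in\mathbb Z_p$. The set defining $\nu_{v,b}$ is empty with probability at most $\varepsilon$. For every $\phi$ from $\{0,1\}^{r\times t}$ into the unit ball of a Hilbert space,*
$$\mathbb E_v\big\|\mathbb E_{\nu_{v,b}}\phi-\mathbb E_U\phi\big\|\le2\varepsilon.$$

**Proof** Let $g_v$ be $p$ times the indicator of that set. Then
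$$g_v(\zeta)-1=\sum_{z=1}^{p-1}e^{-2\pi\mathrm izb/p}\prod_{a=1}^r\prod_{i=1}^te^{2\pi\mathrm iz\alpha_av_{a,i}\zeta_{a,i}/p}.$$
For fixed $z$, regard the product as the kernel of an operator from $L^2(U)$ to $L^2(U)$. This operator is a tensor product of matrices $\frac12\begin{pmatrix}1&1\\1&e^{2\pi\mathrm iz\alpha_a/p}\end{pmatrix}$, whose squared norms are $\frac12(1+|\cos(\pi z\alpha_a/p)|)$.

By Lemma 22, its squared norm is at most $e^{-c_0rt}$. The same bound holds on Hilbert-valued functions, coordinate by coordinate. Summing over $z$ gives
$$\mathbb E_v\|\mathbb E_U[(g_v-1)\phi]\|\le\varepsilon.$$
With $\phi=1$, this reads $\mathbb E_v|\mathbb E_Ug_v-1|\le\varepsilon$, which proves the first claim. When the set is nonempty, $\|\mathbb E_{\nu_{v,b}}\phi-\mathbb E_U[g_v\phi]\|\le|1-\mathbb E_Ug_v|$. The second claim follows by the triangle inequality. ■

### 6.3 The Lower Bound

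Write
$$\mathcal E(s,\gamma)=\min\Big\{s,\ \frac{\ln s}{\sqrt\gamma\,\ln(1/\gamma)}\Big\}.$$

**Theorem 17** *There are absolute constants $c,\gamma_0,s_0>0$ with the following property. Let $\gamma\le\gamma_0$. Consider a statistical query scheme with split number $s\ge s_0$ and cost at most $\exp(c\,\mathcal E(s,\gamma))$. For some $\gamma$-separable problem and some valid oracle, its expected error is at least $1/3$.*

**Proof** *Parameters.* With $\delta_0$ as in Lemma 22, put
$$t=\min\Big\{s-1,\ \Big\lfloor\sqrt{\delta_0/(1024\gamma)}\Big\rfloor\Big\},\qquad r=\Big\lfloor\frac{\ln s}{\ln(t+1)}\Big\rfloor\ge1.$$
Then $rt$ is at least a constant times $\mathcal E(s,\gamma)$. By the choice of $\gamma_0$ and $s_0$, we may assume that $t$ exceeds any given constant. Since $p\le C_0^r$, for a suitable $c$ we get
$$270\,\varepsilon\le e^{-c_0rt/4}\le\exp(-c\,\mathcal E(s,\gamma)).\tag{6}$$

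*The problem.* As $(t+1)^r\le s$, we can identify $[\![0,t]\!]^r$ with a subset of $S_1$, and also with a subset of $S_2$. Category $j$ has center $j/t$. Categories outside these subsets, or with color outside $[\![1,8]\!]$, are idle.

Draw independent keys $v^1,v^2\sim U$. In $S_1$, assign the eight colors to the odd levels by a uniformly random bijection. Do the same independently in $S_2$ with the even levels.

To generate an example, pick one of the $15$ pairs of consecutive levels uniformly. Let $b_1$ and $b_2$ be its colors in $S_1$ and $S_2$. Draw $\xi^f\sim\nu_{v^f,b_f}$ independently for $f=1,2$. The description is $x(\xi)$. The label is $J_{v^f}(\xi^f)\in S_f$, where $f$ is the family of the upper level.

With probability at least $1-16\varepsilon$, none of the sixteen sets defining the $\nu_{v^f,b}$ is empty. In that case $d_k=0$ at both ends of the edge. By Lemma 22, $d_k\ge\delta_0/t^2$ for every other non-idle $k$. Lemma 7 then shows that the problem is $\gamma$-separable.

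*Reference answers.* Suppose $\psi$ is constant on $S_2$. Define its reference law by drawing $\xi^2$ from $U$ in place of $\nu_{v^2,b_2}$. In $S_1$, every color is the lower end of exactly one pair of levels. Every color except the one at level $1$ is also the upper end of exactly one pair. Hence the reference law of $(X,\psi(Y))$ depends only on $v^1$ and on the color at level $1$.

If instead $\psi$ is constant on $S_1$, draw $\xi^1$ from $U$. The reference law then depends only on $v^2$ and on the color at level $16$.

As in Blum et al. (1994), consider the ideal run in which each query is answered by its reference mean. For $\psi$ of the first kind, the queries of this run do not depend on $v^2$. Fix $v^1$, the levels and the seed. For each pair of levels, integrate the query over $\xi^1$ and apply Lemma 16 to the resulting function of $\xi^2$. The true and reference means differ by at most $2\varepsilon$ in expected norm. The second kind is symmetric.

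By Markov's inequality, all the ideal answers are valid with probability at least $1-2q\varepsilon/\tau$. Let the oracle return the reference mean whenever it is valid, and the true mean otherwise.

*Error of the ideal run.* Its classifier is determined by the seed, the two keys and the colors at levels $1$ and $16$. Condition on these. For a fresh example at levels $(i,i+1)$ with $2\le i\le14$, the two colors are independent and uniform among the remaining colors of their families. So the law of $X$ is the same for all these $i$.

The label lies in $S_1$ for seven of these values of $i$, and in $S_2$ for the other six. The expected error is therefore at least $6/15$.

We now discard the non-separable problems and the runs with an invalid ideal answer. By (6), the expected error that remains is at least
$$\frac25-16\varepsilon-\frac{2q\varepsilon}\tau\ \ge\ \frac25-\frac{18}{270}=\frac13.$$
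Some separable realization attains this value. ■

For fixed small $\gamma$ and large $Q$, one-against-all and all trees thus cost $Q^{\Omega(1/(\sqrt\gamma\ln(1/\gamma)))}$. At $\gamma=Q^{-2}$ they cost $e^{\Omega(Q)}$, while the M-SVM remains polynomial.

The same encoding gives a statement about a single dichotomy. Let $\psi_k$ equal $1$ at $k$ and $-1$ elsewhere.

**Corollary 18** *Let $\gamma\le\gamma_0$, $Q>s_0$ and $L=\exp(c\,\mathcal E(Q-1,\gamma))$.*

1. *For every map $\Phi$ from $\mathcal X$ into a Hilbert unit ball, some $\gamma$-separable problem has $\mathbb P(Y=Q)=\frac12$ and $\|\mathbb E[\psi_Q(Y)\Phi(X)]\|\le1/L$. On it, every $\langle\omega,\Phi\rangle+b$ has hinge risk at least $1-\|\omega\|/L$ for the dichotomy $\psi_Q$.*
2. *Every statistical query learner for $\psi_Q$ of cost at most $L$ has expected binary error at least $1/3$, for some $\gamma$-separable problem and some valid oracle.*

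**Proof** Take the parameters above with $s=Q-1$, one key $v\sim U$, and $\xi^2=0$. Draw $b$ uniformly in $\{1,2\}$ and $\xi^1\sim\nu_{v,b}$. The label is $Q$ if $b=1$, and $J_v(\xi^1)$ otherwise.

Let $\delta=\delta_0/t^2$. Give the score $\delta/2$ to $Q$, the score $\delta-d_j$ to each $j$ of color $2$, and $0$ to the rest. If both sets are nonempty, the label leads by $\delta/2$. The norm bound in Lemma 7 then gives margin $\delta/32\ge\gamma$. This holds with probability at least $1-2\varepsilon$.

By Lemma 16, $\mathbb E_v\|\mathbb E[\psi_Q(Y)\Phi(X)]\|\le2\varepsilon$. Some separable realization therefore has norm at most $4\varepsilon\le1/L$. The hinge bound follows from $(1-a)_+\ge1-a$.

For the second claim, use the reference law in which $\xi^1\sim U$ is independent of a fair binary label. The ideal output does not depend on $v$, so its expected error is at least $\frac12-\varepsilon$ by Lemma 16. Subtracting $2\varepsilon+2q\varepsilon/\tau$ leaves more than $1/3$. ■

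### 6.4 A Matching Upper Bound

The next result uses the Chebyshev construction of Klivans and Servedio (2008), which Beygelzimer et al. (2019) applied to multi-class kernels. We include the proof to fix the exponent.

**Proposition 19** *There is a feature map in which, for every $\gamma$-separable problem, each one-against-all dichotomy has zero hinge risk at radius $Q^{O(1/\sqrt\gamma)}$. Consequently, one-against-all reaches error $1/4$ at cost $Q^{O(1/\sqrt\gamma)}$.*

**Proof** Let $T$ be the Chebyshev polynomial of degree $D=\lceil\ln(4Q)/\ln(1+\sqrt{2\gamma})\rceil$. Then $|T|\le1$ on $[0,1]$, $T\ge1$ on $[1,\infty)$, and $T\ge2Q$ on $[1+\gamma,\infty)$. Hence
$$h_k(x)=Q-\sum_{l\ne k}T\big(1-\tfrac12\langle w_k-w_l,x\rangle\big)$$
is at least $1$ on category $k$ and at most $-1$ on the others.

By the Chebyshev recurrence, the coefficients of $u\mapsto T(1-u)$ have absolute sum at most $5^D$. So $h_k$ has norm $Qe^{O(D)}$ for $\Phi(x)=(D+1)^{-1/2}\bigoplus_{i=0}^Dx^{\otimes i}$. Run subgradient descent until each hinge risk is at most $1/(4Q)$, and output the category with the largest score. ■

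### 6.5 Discussion

Corollary 18 separates the three M-SVMs considered by Guermeur (2007). Those of Weston and Watkins and of Crammer and Singer have zero risk at norm $O(\sqrt Q/\gamma)$ with the linear kernel.

The loss of Lee et al. (2004) is $\sum_{k\ne y}(h_k+\frac1{Q-1})_+$, under the constraint $\sum_kh_k=0$. It is at least $1-h_Q$ when $y=Q$, and at least $h_Q$ otherwise. For every kernel, its risk at norm $\Lambda$ is therefore at least $\frac12-\Lambda/L$ on some separable problem. The only Fisher consistent machine of the three thus needs a norm as large as one-against-all does. Doğan et al. (2016) observed that such machines struggle in low-dimensional feature spaces. In the worst case, no kernel removes the difficulty.

The dichotomy $\psi_Q$ is an intersection of $Q-1$ halfspaces with margin $\gamma$. The algorithms of Klivans and Servedio (2008) learn such concepts in time exponential in $\min\{Q,\ln Q/\sqrt\gamma\}$, up to logarithmic factors in the exponent. Corollary 18 shows that, up to such factors, neither another kernel nor another statistical query algorithm does better.

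## 7. Conclusions and Open Problems

Training all the categories together gives a worst-case advantage even without noise and at a fixed margin. Against arbitrary codes and kernels, the advantage in sample size is a factor arbitrarily close to $Q$ in the exponent, for the hinge risk. Against one-against-one SVMs, it is a factor of order $Q$ in the probability of error. Against one-against-all and trees, it exceeds any given power of $Q$ in statistical query cost once the margin is small enough.

Three questions remain open. We have not shown that Corollary 12 holds for the probability of error under arbitrary codes. A factor $\ln(1/\gamma)$ separates the exponents of Theorem 17 and Proposition 19. Finally, our schemes fix their code in advance and train their machines separately, and it would be useful to know how much interaction between the machines restores a sample size linear in $Q$.

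## Appendix A. Technical Lemmas

The first lemma is the leave-one-out bound of Jaakkola and Haussler (1999), with several constraints per example.

**Lemma 20** *Let each example $z$ define a finite set $\mathcal C(z)$ of vectors of norm at most $1$ in a Hilbert space. Suppose that, almost surely, $\langle w^*,u\rangle\ge1$ for all $u\in\mathcal C(Z)$. Let $w_m$ be the vector of least norm satisfying the constraints of $m$ independent examples. Then, with an empty maximum equal to $0$,*
$$\mathbb E\max_{u\in\mathcal C(Z)}(1-\langle w_m,u\rangle)_+\le\frac{\|w^*\|^2}{m+1}.$$

**Proof** Let $w$ be the solution for $m+1$ examples. The Kuhn–Tucker conditions give $w=\sum_ig_i$, where $g_i=\sum_{u\in\mathcal C(Z_i)}a_{i,u}u$, the $a_{i,u}$ are nonnegative, and $\sum_{i,u}a_{i,u}=\|w\|^2$.

The same conditions show that $w$ is the projection of $g_i$ onto the polyhedron defined by the other $m$ examples. The solution $w^{-i}$ without example $i$ is the projection of $0$ onto that polyhedron. Hence $\|w-w^{-i}\|\le\|g_i\|\le\sum_ua_{i,u}$, and this bounds the loss of $w^{-i}$ on example $i$. Sum over $i$ and use exchangeability. ■

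**Lemma 21** *There is an absolute constant $C$ such that, for every real function space $V$ of dimension $H\ge1$, all points $u_1,\dots,u_n$, and independent fair signs $\epsilon_i$,*
$$\mathbb E\sup_{g\in V}\sum_{i=1}^n\epsilon_i\operatorname{cl}(g(u_i))\le C\sqrt{Hn}.$$

This is the standard entropy bound for a bounded VC-subgraph class of index at most $H+2$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7 and Corollary 2.2.8).

**Lemma 22** *There are absolute constants $c_0,\delta_0\in(0,1)$ and $C_0$ such that, for every $r\ge1$, some prime $p$ with $8<p\le C_0^r$ and some $\alpha\in\mathbb Z_p^r$ satisfy the following.*

1. *Every nonzero $j\in\mathbb Z^r$ with $\langle\alpha,j\rangle$ congruent modulo $p$ to an element of $[\![-8,8]\!]$ has $\|j\|^2\ge\delta_0r$.*
2. *For every nonzero $z\in\mathbb Z_p$, $\ \prod_{a=1}^r\frac12\big(1+|\cos(\pi z\alpha_a/p)|\big)\le e^{-c_0r}$.*

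**Proof** For large $r$, take a prime $p\in[1.05^r,2\cdot1.05^r]$ and draw $\alpha$ uniformly.

The number of $j\in\mathbb Z^r$ with $\|j\|^2<r/200$ is at most
$$e^{6r/200}\Big(\sum_{i\in\mathbb Z}e^{-6i^2}\Big)^r\le1.04^r.$$
Each nonzero such $j$ is nonzero modulo $p$, so $\langle\alpha,j\rangle$ is uniform. With the constant $1/200$, the first property fails with probability at most $17(1.04/1.05)^r$.

For fixed $z\ne0$, the factors in the second property are independent. The squared cosine has mean $1/2$, so each factor has mean at most $\frac12(1+2^{-1/2})<0.86$. By Markov's inequality and a union bound, some product exceeds $0.93^r$ with probability at most $2(1.05\cdot0.86/0.93)^r$.

Both probabilities tend to $0$, which settles all $r\ge r_0$ for some $r_0$. For $r<r_0$, take $p=11$ and $\alpha=(1,\dots,1)$. The first property holds if $\delta_0\le1/r_0$. The second holds because each factor is at most $\frac12(1+\cos(\pi/11))<1$. ■

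## Appendix B. Proof of Theorem 13

### B.1 The Problem

Let $n=\lfloor(Q-1)/4\rfloor$ and $L=\lfloor1/(128\gamma^2)\rfloor$. Take $L$ independent random ladders $\sigma^1,\dots,\sigma^L$ with $B=2$, all on the first $4n$ categories.

In ladder $a$, the edge $\{k,l\}$ has description $(e_{a,k}+e_{a,l})/\sqrt2$ and probability $\mu=1/(100m)$, where the $e_{a,k}$ are orthonormal. The edges have total mass $3Ln^2\mu\le1$. Put the remaining mass on a further orthonormal vector $e_0$, with label $Q$.

Take $w_Q=e_0$, take $w_k=\frac1{4\sqrt L}\sum_a\sigma^a_ke_{a,k}$ for $k\le4n$, and take $w_k=0$ otherwise. These vectors separate the problem with margin $(128L)^{-1/2}\ge\gamma$.

### B.2 The Decisive Duel

A fresh example lies on an edge that avoids level $1$ with probability
$$2Ln^2\mu\ge cQ^2/(\gamma^2m).$$
Condition on this event, on the ladder index, and on the edge $\{k,l\}$. Apply Lemma 9 with $S=\{k,l\}$. The outcome of the duel between $k$ and $l$ has correlation at most $8m\mu=0.08$ with the truth. The true category therefore loses it with probability at least $0.46$. Averaging over the problem proves the first statement.

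### B.3 The Other Duels

For the second statement, it suffices to show that $k$ and $l$ both beat every third category $j$, with conditional probability tending to $1$ as $Q$ grows. The winner of the decisive duel then wins all its duels.

Condition also on the levels, and consider the duel between $k$ and $j$. The ladders are orthogonal and there is no bias, so the SVM problem splits over the ladders. In the ladder of the fresh example, let $N_k$ and $N_j$ be the sets of lower ends of the sampled edges labelled $k$ and $j$. Up to scaling, the SVM minimizes $\|\omega\|^2$ subject to
$$\omega_k+\omega_i\ge1\ \ (i\in N_k),\qquad\omega_j+\omega_i\le-1\ \ (i\in N_j).$$
One of $(\omega_k,\omega_j)=(2,-1)$ and $(1,-2)$, with all other coordinates zero, is feasible. So $\|\omega\|^2\le5$.

Let $N_k'=N_k\setminus(N_j\cup\{j\})$ and $N_j'=N_j\setminus(N_k\cup\{k\})$. The solution is unique, so by symmetry it is constant on each of these two sets. Suppose that
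$$|N_k'|>20,\quad\text{and either }N_j=\emptyset\text{ or }|N_j'|>20.\tag{7}$$
Then $|\omega_i|<\frac12$ on both sets, and so $\omega_k>\frac12$.

If $l\in N_k$, a constraint gives $\omega_k+\omega_l\ge1$. Otherwise, either $l\in N_j'$ or $\omega_l=0$. In all cases $\omega_k+\omega_l>0$, so $k$ beats $j$.

It remains to verify (7). Let $M$ be the number of training examples on the $n$ or $2n$ edges of this ladder labelled $k$ or $j$. By Chernoff's bound, $n/200\le M\le n/25$ except with probability $2e^{-cn}$. Given $M$, these examples are independent and uniform on those edges.

Count the ones labelled $k$ whose lower end is not the lower end of any other of the $M$ examples. This count has mean at least $\frac M2(1-M/n)$, and changing one example alters it by at most $2$. It is at most $|N_k'|+1$. By the bounded differences inequality, $|N_k'|>20$ except with probability $e^{-cn}$, for large $n$.

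The same argument applies to $j$, unless $j$ labels no edge of this ladder, in which case $N_j=\emptyset$. A union bound over $j$ and over the two ends of the edge gives a failure probability $O(Qe^{-cn})$, which tends to $0$. ■
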